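# Transient overshoot of receding-horizon control in periodic routing games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The receding-horizon scheme of Fele, De Paola, Angeli and Strbac steers a periodic routing game to equilibrium without ever increasing a Lyapunov function of the players' plan. We determine how well this function controls the implemented traffic, for linear prices, period $T$ and a game that does not change over time. The squared traffic error of every plan is at most the initial Lyapunov gap. For the traffic implemented over one period, the worst-case factor is exactly $T$ for any fixed number of better-response sweeps per step, and is within $1$ of $\sqrt{T/2}$ if every predicted game is solved exactly. Both lower bounds use large networks with periodic external traffic. We also compare the total cost paid in one period with the cost of the initial plan. For exact revisions, prescribed sets of paths and instants, no external traffic and non-binding rate limits, the worst-case ratio is at least of order $\log T$ and at most $T^{o(1)}$. Its exact order remains open.

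## 1. Introduction

This work examines what self-interested agents experience while a receding-horizon scheme brings them to equilibrium. In the framework of Fele et al. (2018), the agents repeat their tasks with a common period $T$ and different offsets. At each step they rotate a periodic plan, revise it and implement its first component. If the revisions decrease a suitable Lyapunov function, the planned and the implemented strategies both approach the set of periodic equilibria (their Theorem 13).

That result is asymptotic, but each fault or change of population starts a new transient. A natural improvement would bound the transient by the initial value of the Lyapunov function. Such a bound is immediate for the plans. The implemented strategy, however, takes each component from a different plan, and it may take the worst component of each. We show that this happens in the data routing application of Fele et al. (2018), and we quantify the effect.

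The related literature and the contributions are outlined below. Section 2 describes the game and Section 3 states the main results. Section 4 constructs the examples, Section 5 concludes, and the upper bounds are proved in the appendices.

### 1.1. Relevant work - Receding-horizon games and periodic operation

Receding-horizon games have been studied with coupling constraints (Hall et al., 2022), additive uncertainty (Patra et al., 2026) and stabilizing filters (Tatarenko and Bemporad, 2026). In a standard argument, used for example by Patra et al. (2026), the planned cost falls at each step by at least the current stage cost. Its initial value then bounds the accumulated cost. Rotation breaks this argument, because the stage that has just been implemented is appended to the plan again.

In economic predictive control, average performance is analysed by Angeli et al. (2012) and transient performance by Grüne and Stieler (2014). Closest to the present scheme is predictive control with a periodicity constraint, whose limit behaviour is studied by Houska and Müller (2017) and Wang et al. (2018). We know of no earlier result on how its worst-case transient grows with the period.

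### 1.2. Relevant work - Online routing and products of projections

Constant cost guarantees are known for related quadratic problems without rotation. Re-optimizing all pending jobs on one processor costs at most four times the optimum (Bansal et al., 2007). So does routing each demand in a network once, on arrival (Harks et al., 2007; Gupta et al., 2011).

Our examples adapt three known ideas. Two finely divided bodies can almost exchange their temperatures through pairwise contacts (Mishchenko and Pshenichka, 2017). Projections onto slowly turning lines rotate a vector with little loss of norm (Aharonov and Vardi, 1980). Finally, a travelling logarithmic peak underlies the divergent orthogonal series of Menshov (1923). The upper bound on cost uses the dyadic chaining of Rademacher (1922) and Menshov (1923).

### 1.3. Novel contributions

All results are worst-case statements for linear prices, with no restriction on the size of the network.

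- For any fixed number of sweeps, the algorithm of Fele et al. (2018) can reproduce almost the whole initial error at every instant, for arbitrarily many periods. The trivial factor $T$ for one period is therefore optimal.
- With exact revisions, the optimal factor is within $1$ of $\sqrt{T/2}$. This lower bound and the previous one hold in the setting of their simulations, with all paths available and external traffic present.
- With prescribed paths and instants, the total cost of one period can be of order $\log T$ times that of the initial plan, although no revision increases the planned cost. For exact revisions without external traffic or binding rate limits, this ratio cannot grow like a power of $T$.

**Notation.** We write $\mathbb Z_T$ for the integers modulo $T$. For a vector $v$ indexed by links and instants, $v_{\{s\}}$ is its component at instant $s \bmod T$. Norms are Euclidean and logarithms are in base $2$. Maxima, powers and inequalities of vectors are componentwise, and $a_+=\max\{a,0\}$.

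## 2. Periodic Routing Game

**Definition 1.** A periodic routing game consists of a directed graph with link set $\mathcal L$, a period $T\ge2$, an external traffic $\Lambda^{\rm ext}\in\mathbb R_+^{\mathcal L\times\mathbb Z_T}$ and finitely many players. Player $i$ has:

- distinct sender and receiver nodes, a demand $D_i>0$ and a rate limit $\mu_i$;
- a window $\{\vartheta_i,\dots,\vartheta_i+\eta_i\}\subseteq\mathbb Z_T$ starting at $\vartheta_i$, with $0\le\eta_i<T$;
- a set of *options*, each formed by a path from sender to receiver and an instant of the window.

A *plan* $x$ assigns amounts $x_{i,o}\in[0,\mu_i]$ to the options of each player, with $\sum_o x_{i,o}=D_i$.

The game is *unrestricted* if every such path is an option at every instant of the window, as in Section 4 of Fele et al. (2018). It is *uncapped* if $\mu_i\ge D_i$ for all $i$. Games with prescribed options still satisfy the convexity assumptions of their general framework.

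An option $o$ is identified with its incidence vector in $\mathbb R^{\mathcal L\times\mathbb Z_T}$, and $|o|$ is its number of links. The traffic and the Lyapunov function are
$$\Lambda(x)=\Lambda^{\rm ext}+\sum_{i,o}x_{i,o}\,o,\qquad W(x)=\|\Lambda(x)\|^2 .$$
The price of a link equals its traffic, so option $o$ has price $\langle\Lambda(x),o\rangle$. The function $W$ is twice the potential used by Fele et al. (2018). Without external traffic, it is the players' total cost over one period.

### 2.1. Equilibrium Characterization

A plan is an aggregative equilibrium if no player can lower its cost at the current prices. These are the first-order conditions for minimizing the convex function $W$. Moreover, if $y$ minimizes $W$ over a convex set containing $x$, then
$$\langle\Lambda(y),\Lambda(x)-\Lambda(y)\rangle\ge0,\qquad \|\Lambda(x)-\Lambda(y)\|^2\le W(x)-W(y).\tag{1}$$
In particular, all equilibria have the same traffic $\Lambda^*$ and the same value $W^*$.

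## 3. Receding-horizon framework

Plans are indexed by instants modulo $T$, so rotation leaves them unchanged. It only alters which revisions are allowed.

**Definition 2 (Revision).** Player $i$ is *split* at time $t$ if $t\equiv\vartheta_i+r$ for some $1\le r\le\eta_i$. Its options then form two *parts*: the *elapsed* part, at instants $\vartheta_i,\dots,\vartheta_i+r-1$, and the *pending* part, at the other instants of the window. The options of an unsplit player form one part. We write $\mathcal K_t(x)$ for the convex set of plans that place the same total amount as $x$ in every part.

The elapsed part stands for the beginning of the next task. Preserving the amounts ensures that each task is completed.

**Definition 3 (Runs).** A run is a sequence of plans with $\phi(t)\in\mathcal K_t(\phi(t-1))$ for $t\ge1$. The implemented traffic is $\psi(t)=\Lambda(\phi(t))_{\{t\}}$. Two update rules are considered.

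- (*$\gamma$ sweeps*) The players act in a fixed order, $\gamma$ times over. Player $i$ selects options $o,o'$ in the same part that maximize $\lambda=\delta\,x_{i,o}(\mu_i-x_{i,o'})$, where $\delta=\langle\Lambda(x),o-o'\rangle$. It moves from $o$ to $o'$ the amount
$$\Delta=\min\Big\{\frac{\delta_+}{|o|+|o'|},\ x_{i,o},\ \mu_i-x_{i,o'}\Big\}.\tag{2}$$
- (*Exact revision*, $\gamma=\infty$) The plan $\phi(t)$ minimizes $W$ over $\mathcal K_t(\phi(t-1))$.

The first rule is the algorithm of Fele et al. (2018). The second selects an aggregative equilibrium of the predicted game.

### 3.1. Properties of the revisions

**Lemma 4.** Under both rules, $W(\phi(t))$ is nonincreasing. If $\mu_i\ge2D_i$ for all $i$, then $\gamma$ sweeps bring $W$ within $O(\gamma^{-1/2})$ of its minimum over $\mathcal K_t(\phi(t-1))$, with a constant that depends only on the game.

*Proof.* Since $\|o-o'\|^2\le|o|+|o'|$, a swap lowers $W$ by at least $\delta\Delta\ge2\Delta^2$. Hence, in some sweep, all swaps have $\Delta=O(\gamma^{-1/2})$. Each entry of (2) is, up to a constant, one of the three bounded factors of $\lambda$, so the maximal $\lambda$ is $O(\Delta)$.

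As $\mu_i-x_{i,o'}\ge D_i$, every pair of options in a common part satisfies $\delta_+x_{i,o}=O(\gamma^{-1/2})$ at its player's turn. The same holds at the start of that sweep, because the plan moves by $O(\gamma^{-1/2})$ during it. By convexity, the excess of $W$ over its minimum is at most $2\sum_{i,o}x_{i,o}\max_{o'}\delta$. Later swaps do not increase it. ∎

By (1) and Lemma 4, every plan of a run satisfies
$$\|\Lambda(\phi(t))-\Lambda^*\|^2\le W(\phi(0))-W^*,\qquad \|\Lambda(\phi(t))\|^2\le W(\phi(0)).\tag{3}$$
The following quantities measure how far these bounds fail for the implemented traffic.

**Definition 5 (Gains).** The error gain and the cost gain are
$$E_\gamma(T)=\sup\frac{\sum_{t=0}^{T-1}\|\psi(t)-\Lambda^*_{\{t\}}\|^2}{W(\phi(0))-W^*},\qquad C(T)=\sup\frac{\sum_{t=0}^{T-1}\|\psi(t)\|^2}{W(\phi(0))}.$$
The first supremum is over all games of period $T$ and all runs with parameter $\gamma$ and $W(\phi(0))>W^*$. The second is over exact runs in uncapped games of period $T$ without external traffic.

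If the players never revised their plan, both ratios would be at most $1$.

### 3.2. Overshoot results

**Theorem 6.** For every $T\ge2$:

(a) $E_\gamma(T)=T$ for every finite $\gamma\ge1$;

(b) $\sqrt{T/2}-1\le E_\infty(T)\le\sqrt{T/2}+1$.

The lower bounds hold already for unrestricted, uncapped games with external traffic.

*Proof.* See Appendix A. ∎

**Theorem 7.** There are constants $c,c'>0$ such that, for every $T\ge4$,
$$c\log T\le C(T)\le \exp\big(c'\sqrt{\log T\,\log\log T}\big).$$
The lower bound uses prescribed options. It also holds for runs with $\gamma$ sweeps when $\gamma$ is sufficiently large in terms of $T$.

*Proof.* See Appendix B. ∎

Thus neither inequality in (3) extends to the implemented traffic with a constant independent of the period. Solving each predicted game exactly reduces the error gain from $T$ to about $\sqrt{T/2}$. No number of sweeps chosen independently of the game gives any reduction.

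**Remark 8.** Suppose there is no external traffic and each player revises only at the start of its window, without increasing $W$. During the first period each player then holds either its initial or its final plan. The implemented traffic is at most $\Lambda(\phi(0))+\Lambda(\phi(T-1))$, and it costs at most $4W(\phi(0))$. The unbounded cost in Theorem 7 is therefore due to repeated revision. This restriction does not help in Theorem 6(a), whose example already obeys it.

## 4. Examples

### 4.1. Games with linear dynamics

The first two examples are built from *resources*, which are disjoint directed paths of chosen lengths, arranged in two layers. Each player is specified by a window, its two distinct end instants $s_i^+,s_i^-$ (in either order), and two nonempty sets of resources $R_i^+,R_i^-$. Each set contains at most one resource from each layer.

**Lemma 9.** For any such specification there is an unrestricted, uncapped game with the following properties. Player $i$ has options $o_i^\pm$ at $s_i^\pm$, formed by the resources in $R_i^\pm$ and at most three other links. Let $x(z)$ place $1\pm z_i$ on $o_i^\pm$, and let $d_i=o_i^+-o_i^-$. Then
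$$\Lambda(x(z))-\Lambda^*=\sum_iz_id_i,\qquad W(x(z))-W^*=\Big\|\sum_iz_id_i\Big\|^2.\tag{4}$$
For a given update rule and finite time interval, every run starting from a sufficiently small $z$ remains of this form, and split players do not move. A swap by an unsplit player minimizes the norm in (4) over $z_i\in\mathbb R$. An exact revision minimizes it over the coordinates of all unsplit players.

*Proof.* *Network:* Join the end of each first-layer resource to the start of each second-layer resource by one link. Give each player its own sender and receiver. Add an entry link from the sender to the first resource of each of $R_i^\pm$, and an exit link from the last resource to the receiver. Any path from this sender to this receiver is determined by its entry and exit links. Set $D_i=2$ and $\mu_i=4$.

*External traffic:* Load the entry link of the cheaper of $o_i^\pm$, at its instant, so that both have the same price under $x(0)$. This affects no other player. Next, at each instant, put a large external traffic on all entry and exit links of player $i$, except those used by $o_i^+$ or $o_i^-$ at that instant. Every other option is then dearer than both $o_i^\pm$ under every plan. Hence $x(0)$ is an equilibrium and $\langle\Lambda^*,d_i\rangle=0$, which gives (4).

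*Dynamics:* Every part contains $o_i^+$ or $o_i^-$, so the other options are never used. For a split player these two lie in different parts. For an unsplit player, $\|d_i\|^2=|o_i^+|+|o_i^-|$, so the first entry of (2) is the minimizing step. The private entry links make the $d_i$ linearly independent. The unconstrained minimizations therefore define linear maps of $z$, and the bounds on the amounts stay inactive when the initial $z$ is small. ∎

Since these dynamics are linear, scaling the initial $z$ does not affect the error ratio.

### 4.2. Finitely many sweeps

**Proposition 10.** For all $T\ge2$, finite $\gamma\ge1$, $H\in\mathbb N$ and $\varepsilon>0$, some unrestricted, uncapped game has a run with $\gamma$ sweeps, starting away from equilibrium, such that
$$\|\psi(t)-\Lambda^*_{\{t\}}\|^2\ge(1-\varepsilon)\big(W(\phi(0))-W^*\big),\qquad t=0,\dots,H.$$

*Proof.* *Exchanging two arrays:* Take two arrays of $n$ numbers. For each $(i,j)$ in lexicographic order, replace entry $i$ of the first and entry $j$ of the second by their mean. If the arrays start as all ones and all zeros, the value produced at step $(i,j)$ satisfies
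$$a_{i,j}=\tfrac12(a_{i,j-1}+a_{i-1,j}),\qquad a_{i,0}=1,\quad a_{0,j}=0.$$
The final entry $a_{i,n}$ of the first array is thus the probability that a fair coin shows $n$ heads before $i$ tails. By the law of large numbers, $\sum_ia_{i,n}=o(n)$.

The total is conserved and all entries lie in $[0,1]$. The arrays have therefore been exchanged, up to an error of norm $o(\sqrt n)$. By linearity, the same holds for any two constant arrays. Averaging does not increase the norm, so the errors of successive exchanges at most add up.

*The game:* Take $q\ge\gamma$ arrays of $n$ resources, all of length $S$ and in one layer. Call an array at a given instant a *block*. For each $t\in\mathbb Z_T$, choose a single cycle $\sigma_t$ on the $2q$ blocks at instants $t-1$ and $t$, such that $\sigma_t^\gamma$ takes the first block at $t-1$ to the first block at $t$.

Write $\sigma_t$ as a product of transpositions, each involving one block at each instant. This is possible because the complete bipartite graph is connected. For each transposition in turn, introduce $n^2$ players in lexicographic order, one for each pair of resources in its two blocks. Give them the window $\{t,\dots,t+T-1\}$ and apply Lemma 9. These are the only unsplit players at time $t$.

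*The run:* Let $\rho(z)$ list the traffic errors of the resources at all instants. As $S\to\infty$, we have $(W-W^*)/S\to\|\rho\|^2$, and a swap tends to the averaging of two entries of $\rho$.

The players connect all the resource-instant pairs, since each $\sigma_t$ is a single cycle. Hence every vector with zero sum equals $\rho(z)$ for some $z$. Start from the indicator of the first block at instant $0$, minus the constant $1/(qT)$. Its squared norm is $n(1-1/(qT))$.

In the limit $S\to\infty$, each sweep at time $t$ applies $\sigma_t$ up to $o(\sqrt n)$. At every time $t\le H$, the vector $\rho$ is therefore within $o(\sqrt n)$ of the indicator of the first block at $t$, minus the same constant. The required ratio is at least $1-1/(qT)-o(1)$. Choose $q$, then $n$, then $S$ sufficiently large. ∎

### 4.3. Exact revisions

**Proposition 11.** For all $T\ge2$ and $\varepsilon>0$, some unrestricted, uncapped game has an exact run with error ratio at least $\sqrt{T/2}-1-\varepsilon$.

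*Proof.* *A travelling peak:* For $0\le t<T$ let $\omega_t=(2(T-t))^{-1/2}$, and set $\theta_0=0$ and $\theta_{t+1}=\theta_t+\omega_t$. The functions $h_t(\xi)=e^{-|\xi-\theta_t|}$ have unit norm in $L^2(\mathbb R)$, and
$$\langle h_t,h_{t+1}\rangle^2=(1+\omega_t)^2e^{-2\omega_t}\ge1-\omega_t^2 .$$
Let $e_0=h_0$, and let $e_t$ be the orthogonal projection of $e_{t-1}$ onto the line through $h_t$. Since $(1-\omega_t^2)^2\ge1-1/(T-t)$, induction gives $\|e_t\|^4\ge(T-t)/T$.

Cut the real line at $\theta_1,\dots,\theta_{T-1}$ and associate the resulting intervals with the instants $0,\dots,T-1$. On each interval the functions $h_t$ span a space of dimension at most two. After choosing orthonormal bases, we may regard $e_t$ as a vector in $\mathbb R^{2\times\mathbb Z_T}$.

The integral of $h_t^2$ over $[\theta_t,\theta_{t+1}]$ is at least $\omega_t(1-\omega_t)$. Using $\sum_t\omega_t\le\sqrt{2T}$, we obtain
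$$\sum_{t=0}^{T-1}\|(e_t)_{\{t\}}\|^2\ge\frac1{\sqrt{2T}}\sum_{t=0}^{T-1}(1-\omega_t)\ge\sqrt{T/2}-1.\tag{5}$$

Set $v_0=e_0$ and $v_t=e_{t-1}-e_t\neq0$. For $t\ge1$, the vector $e_t$ is also the projection of $e_{t-1}$ onto $v_t^\perp$. This recursion is continuous in the nonzero vectors $v_t$. Approximate them by rational vectors and clear denominators. We may then assume that they are integral, and that the left side of (5) exceeds $(\sqrt{T/2}-1-\varepsilon)\|e_0\|^2$.

*The game:* The second layer has two resources of length $S$, corresponding to the two coordinates at each instant. For each $t\in\mathbb Z_T$ we build a group of players whose joint movement produces $v_t$.

Choose an integer $n\ge\|v_t\|_1$. The group has players $j\in\mathbb Z_{nT}$ and its own first-layer resources $k_j$, of length $S^2$. Player $j$ has
$$s_j^-\equiv j-1,\quad s_j^+\equiv j \pmod T,\qquad k_{j-1}\in R_j^-,\quad k_j\in R_j^+.$$
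Its window is $\{j-1,j\}$ if $j\not\equiv t$, and $\{t,\dots,t+T-1\}$ if $j\equiv t$. The whole group is unsplit at time $t$. At every other time of the period, the members with the long window are split.

Assign each unit of each entry of $v_t$ at instant $s$ to a different index $j\equiv s$. Add the corresponding second-layer resource to $R_j^+$ if the entry is positive, and to $R_{j+1}^-$ if it is negative. Lemma 9 gives
$$\frac{W(x(z))-W^*}{S}=S\|Bz\|^2+\|Pz\|^2+O(\|z\|^2/S),\tag{6}$$
with a nonnegative last term. Here $Bz$ lists the differences $z_j-z_{j+1}$ within groups, and $Pz$ is the error on the second layer. The indicator $\mathbf 1_t$ of group $t$ satisfies $B\mathbf 1_t=0$ and $P\mathbf 1_t=v_t$.

*The run:* Start from $z(0)=\mathbf 1_0$. We show by induction on $t<T$ that, as $S\to\infty$, the vector $z(t)$ converges, $Pz(t)\to e_t$ and $S\|Bz(t)\|^2\to0$.

Adding a suitable multiple of $\mathbf 1_t$ to $z(t-1)$ is an allowed revision, and it gives (6) the limiting value $\|e_t\|^2$. The minimizer does at least as well, so $Bz(t)\to0$ and $Pz(t)$ is bounded. Every other group contains a split player, so its coordinates keep their previous limits. The coordinates of group $t$ become equal, and they stay bounded because $v_t\ne0$.

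Every limit point of $Pz(t)$ thus lies on the line $e_{t-1}+\mathbb Rv_t$ and has norm at most $\|e_t\|$. The only such point is $e_t$. This determines the limit of $z(t)$ and forces the first term of (6) to vanish.

The initial gap is $S(\|e_0\|^2+o(1))$, and the implemented error at time $t$ is at least $S\|(Pz(t))_{\{t\}}\|^2$. The claim follows for large $S$. ∎

### 4.4. Total cost

In the preceding examples the error is small compared with the equilibrium traffic. To affect the total cost, each player must find its cheap options congested at the moment when it can transmit on a dear one.

**Proposition 12.** Let $m\ge1$ and $T\ge2^m+2$. There are an uncapped game without external traffic and an initial plan such that every exact run satisfies
$$\sum_{t=0}^{T-1}\|\psi(t)\|^2\ge\frac m{22000}\,W(\phi(0)).$$
The same holds for every run with sufficiently many sweeps.

*Proof.* We first allow *weighted options*, meaning arbitrary nonnegative vectors supported on one instant. They are replaced by paths at the end.

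*A logarithmic peak:* Let $n=2^m$ and let $|\cdot|_n$ be the cyclic distance to $0$ in $\mathbb Z_n$. For $u\in\{0,\dots,n-1\}$ define
$$f_u(r)=\frac1{10}\sum_{k=0}^{m-1}\Big(1-\frac{|r-u|_n}{2^k}\Big)_+,\qquad r\in\mathbb Z_n.$$
The summand of width $h=2^k$ has norm at most $\sqrt h$. A shift by $d$ changes it by at most $\min\{\sqrt{2h},\,d\sqrt{2/h}\}$ in norm. Summing the geometric series gives
$$0\le f_u(r)\le f_r(r)=\frac m{10},\qquad\|f_u\|^2\le n,\qquad\|f_u-f_t\|^2\le|u-t|.\tag{7}$$

*Players:* Write $s^+=T-2$ and $s^-=T-1$. At each of these two instants use orthonormal coordinates $g$, $c_r$ and $y_r$, for $0\le r<n$. All demands equal $1$ and all rate limits equal $2$. A private coordinate is one used by no other option.

- *Type A*, one for each $s\in\{s^+,s^-\}$. Its window is $\{s\}$ and its options are
$$a_u=\sum_{r\ge u}c_r+\sqrt{2/n}\,(n+u)\,g+\sum_rf_u(r)\,y_r,\qquad0\le u<n.$$
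- *Type B*, one for each $s\in\{s^+,s^-\}$ and each $r$. Its window runs from $s-T$ to $r$. Its options are $10c_r$ at instant $s$ and a private coordinate of weight $10$ at instant $r$.
- *Type C*, one for each $r$. Its window runs from $-1\equiv s^-$ to $s^+$. Its options are $y_r$ at $s^-$, $y_r$ at $s^+$, and a private coordinate of weight $\sqrt{m+1/2}$ at instant $r$.
- *Type D*, one for each $r$. Its window is $\{s^+,s^-\}$, with option $y_r$ at either instant.

*Reference plans:* For $0\le t<n$ put $q_r(t)=(1+f_t(r))/(m+1)$. Then $q_r(t)\le q_r(r)\le1$. Define a plan $x^t$ as follows.

- Type A uses $a_t$.
- Type B uses only its private option if $r\ge t$, and divides its demand equally if $r<t$.
- Type C places $q_r(t)$ on its private option. If $t\le r$, the rest is at $s^+$. If $t>r$, it places $1-q_r(r)$ at $s^+$ and $q_r(r)-q_r(t)$ at $s^-$.
- Type D equalizes the traffic on the two copies of $y_r$. This is possible because the imbalance left by type C is at most $1$.

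*Equilibrium conditions:* Each copy of $y_r$ carries
$$f_t(r)+1-\tfrac12q_r(t)=\nu(1+f_t(r)),\qquad\nu=\frac{m+1/2}{m+1}.$$
This equals the price $(m+1/2)q_r(t)$ of the private option of type C. Types C and D are therefore indifferent among their options. A type B player with $r<t$ sees the price $50$ on both options. One with $r\ge t$ is split and has a single option in each part.

For type A, the coordinate $c_r$ carries $5$ if $r<t$ and $1$ otherwise. The $f_u$ have equal sums and equal norms, so (7) gives
$$\nu\langle1+f_t,f_u-f_t\rangle=-\tfrac\nu2\|f_u-f_t\|^2\ge-\tfrac12|u-t|.$$
The coordinate $g$ contributes $(u-t)\cdot2(n+t)/n$ to the price difference between $a_u$ and $a_t$, and $2(n+t)/n\in[2,4]$. The whole difference is at least $(-1+2-\frac12)(u-t)$ for $u>t$, and at least $(5-4-\frac12)(t-u)$ for $u<t$. Hence $x^t$ minimizes $W$ over $\mathcal K_t(x^t)$.

*Cost:* Start from $\phi(0)=x^0$. The reference plans satisfy $x^t\in\mathcal K_t(x^{t-1})$. By (1), all minimizers over this set have the same traffic. Since only private coordinates are used at instant $t$, that traffic determines what each player transmits, and hence the next revision set. By induction, every exact run has the traffic of $x^t$ at each time $t<n$.

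At time $r$, type C pays $(m+1/2)q_r(r)^2\ge m/100$. In the plan $x^0$, each of the instants $s^\pm$ costs at most $n+2n+4n$. The private options of types B and C cost $200n$ and at most $2n$, respectively. Thus $W(x^0)\le216n$, and the cost ratio is at least $m/21600$.

*From weights to paths:* Let $w_{\max}$ be the largest weight and let $Q$ be a large integer. Replace each coordinate $e$ by $Q$ disjoint links $(e,j)$, $j\in\mathbb Z_Q$. Replace an option with weights $w_e$ by $Q$ paths. For every $e$, path $j$ traverses
$$(e,j+1),\dots,\big(e,j+\lceil Qw_e/w_{\max}\rceil\big).$$
These links are joined to each other, and to the player's terminals, by two-link connectors private to that path.

Adding the amounts on the $Q$ paths maps a routing plan $x$ to a weighted plan $\bar x$. By the Cauchy-Schwarz inequality, at every instant,
$$\frac{w_{\max}^2}{Q}\|\Lambda(x)_{\{s\}}\|^2\ge\|\Lambda(\bar x)_{\{s\}}\|^2.\tag{8}$$
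If $x$ spreads each amount evenly, then $w_{\max}^2W(x)/Q=W(\bar x)+O(1/Q)$, uniformly in $\bar x$. Indeed, rounding changes each load by $O(1/Q)$, and the $O(Q^2)$ connectors each carry $O(1/Q)$.

Start from the evenly spread version of $x^0$. Use exact revisions or, by Lemma 4, enough sweeps to come within $1$ of each minimum. Then every $\bar\phi(t)$ is within $O(1/Q)$ of the minimum for its weighted revision. That minimum is continuous in the amounts assigned to the parts. Every limit point of these runs on $\{0,\dots,T-1\}$, as $Q\to\infty$, is therefore an exact weighted run from $x^0$. By (8) and compactness, a sufficiently large $Q$ gives the claim. ∎

## 5. Conclusions

For periodic routing with linear prices, the Lyapunov function of Fele et al. (2018) controls the implemented traffic only up to a factor that grows with the period. For the squared error, the optimal factor is $T$ with any fixed number of sweeps, and $\sqrt{T/2}$ up to an additive $1$ with exact revisions.

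The result on total cost is not tight. For exact revisions in uncapped games without external traffic, the factor is unbounded and subpolynomial, but its order is undetermined and the constant in the lower bound is small. It also remains open whether this cost factor is unbounded for a fixed number of sweeps, or in unrestricted games.

## Appendix A. Proof of Theorem 6

*Statement (a):* By (3), each of the $T$ terms in the numerator of $E_\gamma(T)$ is at most the denominator. Proposition 10 gives the matching lower bound.

*Statement (b):* The lower bound is Proposition 11. For the upper bound, put $e_t=\Lambda(\phi(t))-\Lambda^*$ and $G_t=W(\phi(t))-W^*$. By (1),
$$\|e_t\|^2\le G_t,\qquad\|e_t-e_{t-1}\|^2\le G_{t-1}-G_t.$$
Let $a_{t,s}=\|(e_t)_{\{s\}}\|^2$. Comparing $a_{s,s}$ with its values at both ends of the period gives
$$2a_{s,s}\le a_{0,s}+a_{T-1,s}+\sum_{t=1}^{T-1}|a_{t,s}-a_{t-1,s}|.$$
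By the Cauchy-Schwarz inequality,
$$\sum_s|a_{t,s}-a_{t-1,s}|\le\|e_t-e_{t-1}\|\,\|e_t+e_{t-1}\|\le\sqrt{2(G_{t-1}^2-G_t^2)}.$$
The squares of these bounds telescope, so their sum over $t$ is at most $\sqrt{2T}\,G_0$. Hence $\sum_sa_{s,s}\le(1+\sqrt{T/2})G_0$. ∎

## Appendix B. Proof of Theorem 7

The lower bounds follow from Proposition 12 with $m=\lfloor\log(T-2)\rfloor$.

For the upper bound, the first instant costs at most $W(\phi(0))$. After moving the time origin forward by one step, we may thus assume that $\phi(t)$ minimizes $W$ over $\mathcal K_t(\phi(t))$ for all $0\le t\le T$. As the game is uncapped, every option in use is then a cheapest one in its part.

Put $\ell_t=\Lambda(\phi(t))$ and rescale so that $\|\ell_0\|=1$. Regard $\psi(t)$ as a vector supported on instant $t$, and define
$$\Psi=\sum_{t<T}\psi(t),\qquad R=\|\Psi\|^2=\sum_{t<T}\langle\ell_t,\psi(t)\rangle,\qquad M=\max_{0\le t\le T}\ell_t.$$
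We bound $R$ in terms of $\|M\|$, and then $\|M\|$ in terms of $\sqrt R$.

*Bound on the cost:* Divide each amount transmitted by player $i$ among comparison options $o'$, in the proportions $\phi_{i,o'}(0)/D_i$. A player transmits at most $2D_i$ in the period, so the comparison options receive a total traffic of at most $2\ell_0$.

Suppose an amount is transmitted at time $t$ on option $o$. If $o'$ is in the same part, the price paid is at most $\langle M,o'\rangle$. Otherwise $o'$ is in the elapsed part, and the two options share a part at time $t+1$.

Let $\psi'(t)\le\psi(t)$ be the traffic of the amounts of this second kind, and let $y_t$ be their traffic on the comparison options. Moving them there is an allowed revision at time $t+1$. By (1),
$$\langle\ell_t,\psi'(t)\rangle\le\langle\ell_{t+1},y_t\rangle+\langle\ell_{t+1},\ell_t-\ell_{t+1}\rangle+\langle\ell_t-\ell_{t+1},\psi'(t)\rangle.$$
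The middle term is at most $\frac12(\|\ell_t\|^2-\|\ell_{t+1}\|^2)$. The last terms sum to at most $\sqrt R$, because $\sum_t\|\ell_t-\ell_{t+1}\|^2\le1$. Thus $R\le2\|M\|+\frac12+\sqrt R$, which implies
$$R\le4\|M\|+2.\tag{B.1}$$

*Tasks and parcels:* A *task* is one occurrence of a player's window on the time axis. Consider the tasks that meet $[0,T)$. For a time $c\in[0,T]$ in task $j$, the options from $c$ to the end of the task form a part. Let $r_j(c)$ be the amount that $\phi(c)$ places in this part and $p_j(c)$ its lowest price. Set $r_j(c)=0$ after the task ends. Terms with zero amount are omitted below.

A *parcel* of a task is an amount transmitted on one option during $[0,T)$, or an amount that $\phi(T)$ places on one of its options at a time $\ge T$. Parcel $\omega$ has amount $m_\omega$, option $o_\omega$ and time $s_\omega$. Since revisions preserve the amounts in the parts, the parcels of task $j$ satisfy
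$$r_j(c)=\sum_{s_\omega\ge c}m_\omega,\qquad p_j(c)\le\langle M,o_\omega\rangle\quad\text{if }s_\omega\ge c.\tag{B.2}$$
The total traffic $w$ of all parcels satisfies $w\le\Psi+\ell_T$, so $\|w\|\le1+\sqrt R$.

*Increments on a grid:* Let $\mathcal G_k$ be the set of multiples of $2^k$ in $[0,T]$. Let $I=[a,b)$ range over the intervals between its consecutive points, and put
$$M_k=\max_{t\in\mathcal G_k}\ell_t,\qquad N_k^2=\sum_I\|\ell_b-\ell_a\|^2.$$
Every point of $\mathcal G_k$ is at most one grid step after a point of $\mathcal G_{k+1}$, so
$$\|M_k\|\le\|M_{k+1}\|+N_k.\tag{B.3}$$
Expanding the squares and telescoping also gives $N_k^2\le1+2\sum_I\langle\ell_b,\ell_b-\ell_a\rangle$.

For a task $j$ containing $a$, let $f_{j,I}\in[0,1]$ be the fraction of $r_j(a)$ that $\phi(a)$ places in $I$. Let $y_{j,I}$ be the traffic of that amount.

A player's contribution to $\langle\ell_b,\ell_b-\ell_a\rangle$ is the cost of its plan at $b$ minus that of its plan at $a$, both at the prices $\ell_b$. This is nonpositive if the player is unsplit at $b$. Otherwise, let $j$ be its task at $b$. There are two cases.

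- The task starts after $a$. The contribution is at most the cost of the plan at $b$, hence at most $\sum m_\omega\langle M,o_\omega\rangle$ over the parcels of $j$. This occurs at most once per task.
- The task contains $a$. Then $\phi(a)$ places $r'=(1-f_{j,I})r_j(a)$ in the part that is pending at $b$. If $p^-$ is the lowest price in the elapsed part at $b$, the contribution is at most
$$(r_j(b)-r')_+\,p_j(b)+(r'-r_j(b))_+\,p^-.$$
The first amount is at most $f_{j,I}r_j(b)$. The second is at most the amount transmitted during $I$, whose options lie in the elapsed part and so have price at least $p^-$.

Summing over players and intervals yields
$$N_k^2\le1+4\langle M,w\rangle+2Z',\qquad Z'=\sum_{j,I}f_{j,I}\,r_j(b)\,p_j(b).\tag{B.4}$$
Let $U=\sum_{j,I}y_{j,I}$. The intervals are disjoint and $\sum_jy_{j,I}\le\ell_a$, so
$$\|U\|^2\le\sum_{j,I}\langle\ell_a,y_{j,I}\rangle=\sum_{j,I}f_{j,I}\,r_j(a)\,p_j(a)=:Z.\tag{B.5}$$

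*Averaging over later intervals:* Fix an integer $\kappa\ge1$ and let $K=64\cdot4^\kappa$. For $c\in\mathcal G_k$, let $\hat c$ be the last point of $\mathcal G_{k+\kappa}$ not after $c$. Define the vector
$$A=M_{k+\kappa}+K^{-1/2}\Big(\sum_{c\in\mathcal G_k}(\ell_c-\ell_{\hat c})^2\Big)^{1/2}.$$
By the Cauchy-Schwarz inequality, $\sum_c\lambda_c\ell_c\le A$ whenever $0\le\lambda_c\le1/K$ and $\sum_c\lambda_c\le1$. Also $\sum_c\|\ell_c-\ell_{\hat c}\|^2\le4^\kappa N_k^2$, so
$$\|A\|\le\|M_{k+\kappa}\|+N_k/8.$$
We claim that
$$\max\{Z,Z'\}\le\langle A,U\rangle+(K+1)\langle M,w\rangle.\tag{B.6}$$

Take $c(I)=a$ for $Z$ and $c(I)=b$ for $Z'$. By (B.2), either quantity equals
$$\sum_\omega m_\omega\sum_If_{j,I}\,p_j(c(I)).$$
Here $j$ is the task of $\omega$, and the inner sum is over intervals with $a$ in that task and $c(I)\le s_\omega$.

Fix $\omega$ and lay segments of lengths $f_{j,I}$ end to end, in time order, on an interval $[0,F]$. For $\xi$ in the segment of $I$, put $c(\xi)=c(I)$ and $v(\xi)=y_{j,I}/(f_{j,I}r_j(a))$. Thus $v(\xi)$ is a convex combination of options in $I$, and the inner sum is $\int_0^Fp_j(c(\xi))\,d\xi$.

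By (B.2), the points $\xi\ge F-K-1$ contribute at most $(K+1)\langle M,o_\omega\rangle$. For any other $\xi$, each $\xi'>\xi+1$ belongs to a later interval, whose options are still pending at $c(\xi)$. Hence
$$p_j(c(\xi))\le\frac1K\int_{\xi+1}^{\xi+K+1}\langle\ell_{c(\xi)},v(\xi')\rangle\,d\xi'.$$
Integrate over $\xi$ and exchange the integrals. For fixed $\xi'$, the vectors $\ell_c$ receive weights at most $1/K$, with total at most $1$. The result is therefore at most $\int_0^F\langle A,v(\xi')\rangle\,d\xi'$. Finally, $\sum_\omega m_\omega\int_0^Fv\le U$ by (B.2), which proves (B.6).

*Recursion over scales:* Put $\beta^2=(K+3)\|M\|(1+\sqrt R)\ge1$. From (B.5) and (B.6), $\|U\|^2\le\|A\|\|U\|+\beta^2$, so $\|U\|\le\|A\|+\beta$. Then (B.4) gives $N_k^2\le1+2(\|A\|+\beta)^2$, and consequently
$$N_k\le1+2\|M_{k+\kappa}\|+N_k/4+2\beta.$$
Since $\|M_{k+\kappa}\|\ge1$, this implies $N_k\le4(\|M_{k+\kappa}\|+\beta)$. The norms $\|M_k\|$ are nonincreasing in $k$, so applying (B.3) $\kappa$ times yields
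$$\|M_k\|+\beta\le(1+4\kappa)\big(\|M_{k+\kappa}\|+\beta\big).$$

When $2^k>T$ we have $M_k=\ell_0$. With $\Gamma=(1+4\kappa)^{\lceil(1+\log T)/\kappa\rceil}$, it follows that $\|M\|\le2\Gamma\beta$, that is,
$$\|M\|\le4\Gamma^2(K+3)(1+\sqrt R).$$
Together with (B.1), this gives $\sqrt R\le16\Gamma^2(K+3)+2$. For $\kappa=\lceil\sqrt{\log T\log\log T}\rceil$, both $\log\Gamma$ and $\log K$ are $O(\sqrt{\log T\log\log T})$. ∎
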